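# Model-Free Learning Is Provably Less Efficient: Tight Separations under One-Sided Feedback and Stationary Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learner is *model-free* if it uses less memory than the transition matrix occupies. In several standard tabular settings, such learners attain the minimax regret rate. We prove that this fails in general, and we determine the loss in two episodic settings with $S$ states, $H$ stages, $K$ episodes and adversarial initial states.

In the first, transitions are stationary, there are two actions, and the reward is terminal. With $O(S^2\log(HK))$ bits of memory, the minimax regret for large $K$ is $\tilde\Theta(\sqrt{SK})$. Every learner with at most $S^2/2000$ bits suffers $\Omega(\sqrt{SHK})$, a rate that Q-learning already attains.

In the second, feedback is one-sided with $M\ge2$ levels. A model-based learner attains $\tilde\Theta(\sqrt{MH^3K})$. For every memory budget between $S\cdot\mathrm{poly}(M,H,\log(SK))$ and $S^2/(M^2H)$ bits, the minimax regret is $\tilde\Theta(\sqrt{M^2H^4K})$. The upper bound comes from a new algorithm, *Tiered Q-Learning (TQL)*, whose regret depends only logarithmically on the numbers of states and actions. The lower bounds place no restriction on computation or on what the learner stores.

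## 1 Introduction

Gong and Simchi-Levi [1] showed that Q-learning can exploit rich feedback. Their algorithms store only value tables, and their regret does not grow polynomially with the state-action space. This holds under full feedback, and under one-sided feedback with monotonicity and concavity assumptions. Behind that work, and behind Jin et al. [2], lies a general question: *can a learner that does not store a model use its observations as efficiently as one that does?*

**Motivation.** Often one observation is informative about many Q-values. A model keeps this information until it is needed. A value-based learner must summarize the observation on arrival, using its current estimate of the future. If part of that future is discovered later, the summary may be useless. We show that this loss affects every learner with limited memory and that it changes the leading term of the regret. The MDP and its rewards stay fixed throughout.

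### 1.1 Prior Work

The definition of model-free learning by space complexity is from Strehl et al. [3] and Jin et al. [2]. For time-inhomogeneous MDPs with bandit feedback, the $\sqrt H$ gap left in [2] was closed in [4, 5]. Optimal model-free rates are also known for discounted regret [6] and for average-reward sample complexity [7].

Earlier separations restrict the learner in other ways. Sun et al. [8] let it see states only through a given function class. Tu and Recht [9] compare specific methods for linear-quadratic control. Memory lower bounds are known for parity learning [10] and for prediction with experts [11]. We know of no earlier separation between the minimax regret of model-free and model-based tabular learners under the space definition.

Dann et al. [12] give model-based algorithms for general feedback graphs. Our baseline, Proposition 4, is essentially a special case of their result. We include a short proof, using ideas from [13, 14], to make the separations self-contained.

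Our lower bounds use the information argument for the one-way Index problem [15]. Near-uniform hard transition laws appear in the reward-free lower bound of [16]. Ordering contexts so as to defeat side observations appears in [12, 17]. *TQL* builds on reference-advantage decomposition [4, 18], experience replay [19], and the union bound over count profiles of [20]. The hard MDPs and the hierarchy of clipped references are new.

**Table 1.** Leading regret terms and space, omitting logarithms. The lower bounds use $A=2$.

| Setting | Algorithm | Regret | Space |
|---|---|---|---|
| Full feedback | FQL [1] | $\sqrt{H^5K}$ | $SAH$ |
| One-sided, structured | HQL [1] | $\sqrt{H^7K}$ | $SAH$ |
| One-sided | Model-based [12] | $\sqrt{MH^3K}$ | $S^2AH$ |
| One-sided | **TQL (Theorem 3)** | $\sqrt{M^2H^4K}$ | $M^2H^6SA$ |
| One-sided | **Any (Theorem 2)** | $\Omega(\sqrt{M^2H^4K})$ | $\le S^2/(M^2H)$ |
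| Stationary | Model-based | $\sqrt{SAK}$ | $S^2A$ |
| Stationary | Q-learning [5] | $\sqrt{SAHK}$ | $SAH$ |
| Stationary | **Any (Theorem 1)** | $\Omega(\sqrt{SHK})$ | $\le S^2/2000$ |

## 2 Preliminaries

An episodic MDP has $S$ states, $A$ actions and $H$ stages. It is played for $K$ episodes, and $T=HK$. As in [1, 2], an adversary chooses each initial state $s_1^k$.

At stage $h$ the learner plays a state-action pair $x=(s,a)$. Nature then draws a table that lists a reward in $[0,1]$ and a next state for every pair, and the learner follows the entry for $x$. Tables are independent, and their law depends only on $h$. Entries within a table may be dependent.

We write $r_h(x)$ for the mean reward, $P_{h,x}$ for the transition law, and $V^*,Q^*$ for the optimal values. With $r_h^k$ denoting realized rewards,
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big[V_1^*(s_1^k)-\sum_{h=1}^H r_h^k\Big].$$
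Put $\iota=4\log(2SAT)$. The notation $\tilde O$ hides powers of $\log(2SAMT)$, and $c>0$ denotes an absolute constant.

### 2.1 One-Sided Feedback

At each stage, every pair has a known *level* in $\{1,\dots,M\}$. Playing a pair reveals the table entries of all pairs whose level is no higher. The case $M=1$ is full feedback. In [1] the level is the action. We assume neither monotonicity nor concavity.

### 2.2 Stationary Transitions

In this setting the learner sees only its own trajectory, and $P_{h,x}=P_x$ for all $h$. The only reward is $\phi(s_{H+1})$, paid at stage $H$, where $\phi$ is a known function with values in $[0,1]$.

In both settings the triples $(h,s,a)$ split into $\mu$ *classes*, such that playing one member yields a sample for every member. Under one-sided feedback, a class is a stage together with a level, and $\mu=MH$. Under stationary transitions, a class is a pair $(s,a)$, and $\mu=SA$.

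### 2.3 Memory

An *$m$-bit learner* carries a string in $\{0,1\}^m$ from each episode to the next. Within an episode, its memory and computation are unlimited. It has free access to the episode number, the problem parameters, and an infinite random seed.

## 3 Algorithms

*TQL* is designed for one-sided feedback. Its parameters are as follows.

- $J=\lfloor\log_2K\rfloor+1$ and $R=1+\mu J$.
- $\rho$ is the largest power of $1/2$ with $\rho^2\le1/(4RH)$, and $\varepsilon_j=H\rho^j$.
- $B$ is the least power of two with $B\ge4H^2\mu\iota/\rho^2$.

The algorithm keeps value tables $V^0,\dots,V^J$, where $V_h^0\equiv H-h+1$ and $V_{H+1}^j\equiv0$. Write $\Delta^j=V^j-V^{j-1}$.

It also keeps *tiers* of statistics, numbered $j=0,\dots,J-1$. Whenever the class of $(h,x)$ is played, the entry $(r,s')$ for $x$ gives each tier a sample $Z^j$. Here $Z^0$ is a Bernoulli$(r)$ bit, and $Z^j=\Delta^j_{h+1}(s')$ for $j\ge1$. Each tier keeps running sums of its samples and stores its first $B$ next states.

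Fix $(h,x)$. Let $\bar n^j$ be the number of samples since tier $j$ was last cleared, rounded down to a power of two, with $\bar n^j=0$ if there are none. Put $n^j=\max\{1,\bar n^j\}$. We use three statistics, with empty means set to zero.

- $\hat Z^j$ is the mean of the first $\bar n^j$ samples.
- $\hat v$ is the unbiased sample variance of those samples for $j=1$. It is zero if $\bar n^1\le1$.
- $\tilde P^jf$ is the mean of $f$ over the first $\min\{\bar n^j,B\}$ stored states.

The bonuses are
$$b^0=\sqrt{\frac{\iota}{n^0}},\qquad b^1=\sqrt{\frac{2\hat v\iota}{n^1}}+\frac{5H\iota}{n^1},\qquad b^j=\varepsilon_{j-1}\sqrt{\frac{\iota}{n^j}}\ \ (j\ge2),\qquad \beta^j=\varepsilon_j\sqrt{\frac{\mu\iota}{\min\{n^j,B\}}}.$$

The routine $\mathrm{Plan}(j)$ computes, for $h=H,\dots,1$,
$$Q_h^j(x)=H-h+\sum_{i<j}(\hat Z^i+b^i)+\tilde P^{j-1}\Delta^j_{h+1}+\beta^{j-1},\tag{1}$$
rounded up to a multiple of $\rho^J$, and
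$$V_h^j(s)=\text{the point of }\big[V_h^{j-1}(s)-\varepsilon_{j-1},\,V_h^{j-1}(s)\big]\text{ nearest to }\max_aQ_h^j(s,a).\tag{2}$$

> **Algorithm 1: Tiered Q-Learning (TQL)**
>
> Start with empty tiers and run $\mathrm{Plan}(1),\dots,\mathrm{Plan}(J)$. In each episode:
>
> 1. Set $j\leftarrow J$.
> 2. For $h=1,\dots,H$, in state $s$:
>    - While $j\ge2$ and $\max_aQ_h^j(s,a)<V_h^{j-1}(s)-\varepsilon_{j-1}$, decrease $j$ by one.
>    - Play an action maximizing $Q_h^j(s,\cdot)$.
>    - Give every tier the samples for the played class.
> 3. If some sample count has just reached a power of two, let $i$ be the lowest tier where this happened. Clear all tiers above $i$, and run $\mathrm{Plan}(i+1),\dots,\mathrm{Plan}(J)$.

**Main Idea of Algorithm 1.** Running sums use many samples, but they must restart when their target function changes. Stored next states are few, but they can be applied to a new function at once.

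*TQL* uses stored states to compute each correction $\Delta^j$, and running sums to estimate its expectation accurately. Each tier restarts at most $R$ times as often as the previous one. Clipping makes its range smaller by the factor $\rho$. Since $\rho^2R<1$, the errors form a geometric series dominated by tier 1.

Our baseline is a standard model-based method, stated for MDPs whose total reward is at most 1.

> **Algorithm 2: Model-based baseline**
>
> Let $\lambda=\min\{1/6,\sqrt{\mu/K}\}$. Before each episode, let $n$ be the number of earlier plays of the class of $(h,x)$. Form empirical estimates $\hat r,\hat P$ from those plays. With $V_{H+1}=0$, compute
> $$Q_h(x)=\hat r_h(x)+\hat P_{h,x}V_{h+1}+\frac{2\iota}{\lambda n},\qquad V_h(s)=\min\{1,\max_aQ_h(s,a)\},$$
> where $Q_h(x)=\infty$ if $n=0$. Play greedily with respect to $Q$.

## 4 Main Results

**Theorem 1 (stationary transitions).** Let $A=2$, $H\ge3$, $S\ge64H^2$ and $K\ge HS^3$. For every learner with $m\le S^2/2000$ bits, there are an MDP as in Section 2.2 and a fixed sequence of initial states such that
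$$\mathrm{Regret}(K)\ge c\sqrt{SHK}.$$
With unlimited memory, the lower bound $c\sqrt{SK}$ holds.

**Theorem 2 (one-sided feedback).** Let $A=2$, $M\ge2$, $H\ge4$, $S\ge M^2H^2$ and $K\ge MHS^2$. For every $m$-bit learner, $1\le m\le\infty$, there are an MDP as in Section 2.1 and a fixed sequence of initial states such that
$$\mathrm{Regret}(K)\ge c\sqrt{MH^3K}\cdot\min\Big\{MH,\ 1+\sqrt{S^2H/m}\Big\}^{1/2}.$$

**Theorem 3 (TQL).** Under one-sided feedback, *TQL* uses $\tilde O(M^2H^6SA)$ bits and satisfies
$$\mathrm{Regret}(K)=\tilde O\big(MH^2\sqrt K+M^{5/2}H^5\big).$$

**Proposition 4 (baseline).** Under stationary transitions, Algorithm 2 uses $O(S^2A\log(2T))$ bits and has regret $\tilde O(\sqrt{SAK}+S^2AH)$. Under one-sided feedback, when run on rewards divided by $H$, it has regret $\tilde O(\sqrt{MH^3K}+MSH^3)$.

For one-sided feedback, take the parameters of Theorem 2 with $K\ge MH^3S^2$. Both additive terms are then dominated, and the minimax regret is
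$$\begin{cases}\tilde\Theta\big(\sqrt{MH^3K}\big)&\text{with unlimited memory},\\[2pt] \tilde\Theta\big(\sqrt{M^2H^4K}\big)&\text{for }m_{\mathrm{TQL}}\le m\le S^2/(M^2H),\end{cases}$$
where $m_{\mathrm{TQL}}=\tilde O(M^2H^6S)$. The price of being model-free is therefore $\sqrt{MH}$. Across this whole range, extra memory does not reduce it.

Theorem 1 is also tight. The algorithm of Li et al. [5] stores $O(SAH)$ numbers. It has regret $\tilde O(\sqrt{SAH^3K}+SAH^6)$ on time-inhomogeneous MDPs with per-step rewards in $[0,1]$. Append $H$ simulated steps that each pay $\phi(s_{H+1})$, and divide by $H$. This gives regret $\tilde O(\sqrt{SAHK}+SAH^5)$ for terminal rewards. So, in the worst case and up to logarithms, a two-action learner gains nothing from stationarity unless it has room for the whole transition matrix.

## 5 Overview of Proof

Proofs of Lemmas 5–8 are in Appendix B. The first lemma is standard.

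**Lemma 5.** Consider one episode under any policy, with played pairs $x_h$.

1. Its expected regret is $\mathbb E\sum_h[V_h^*(s_h)-Q_h^*(x_h)]$.
2. Suppose $0\le W_h\le C$, $W_{H+1}=0$, and $W_h(s)\ge P_{h,(s,a)}W_{h+1}$ for all $h,s,a$. Then $\mathbb E\sum_h\mathrm{Var}_{P_{h,x_h}}(W_{h+1})\le C^2$.

For the tables in force during an episode, write $\sigma_h^2(x)=\mathrm{Var}_{P_{h,x}}(V^1_{h+1})$. Let $\mathcal G_k$ be the event that, at the start of episode $k$, the following hold for all $h,x$ and $1\le j\le J$:
$$0\le Q_h^j(x)-r_h(x)-P_{h,x}V_{h+1}^j\le2\sum_{i<j}b^i+2\beta^{j-1}+\rho^J,\tag{3}$$
$$b^1\le\sigma_h(x)\sqrt{2\iota/n^1}+8H\iota/n^1.\tag{4}$$

**Lemma 6.** With probability at least $1-1/K$, all the events $\mathcal G_k$ hold.

Define the charge of a play, using the statistics at the start of its episode, by
$$w_h(x)=2\sum_{i<J}\big(b^i+\beta^i\mathbf 1\{n^i<B\}\big).$$
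A full buffer contributes no $\beta$ term, although its error does not vanish. The next lemma shows that the hierarchy absorbs this error.

**Lemma 7.** Let $\mathbb E_k$ condition on the history before episode $k$ and on $s_1^k$. On $\mathcal G_k$,
$$V_1^*(s_1^k)-\mathbb E_k\sum_hr_h^k\le2\varepsilon_J+\mathbb E_k\sum_hw_h(x_h),\qquad \mathbb E_k\sum_h\sigma_h^2(x_h)\le H^2.$$

**Lemma 8.** Summing over all $T$ plays,
$$\sum\frac1{\sqrt{n^j}}\le3\sqrt{\mu R^jT},\qquad\sum\frac1{n^j}\le2\mu R^j(1+\log K).$$

**Proof of Theorem 3.** We may assume $K\ge2$. By Lemmas 6 and 7, and because $K\varepsilon_J\le H$,
$$\mathrm{Regret}(K)\le3H+\mathbb E\sum_k\mathbf 1_{\mathcal G_k}\sum_hw_h(x_h).$$
We bound each part of $w$ with Lemma 8, using $R=\tilde O(\mu)$ and $\rho^2R\le1/(4H)$.

- The $b^0$ terms sum to at most $3\sqrt{\iota\mu T}$.
- Put $\Lambda=2\mu R(1+\log K)$. By (4), Cauchy–Schwarz and Lemma 7, the $b^1$ terms contribute at most
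$$\sqrt{2\iota KH^2\Lambda}+8H\iota\Lambda=\tilde O(H\mu\sqrt K+H\mu^2).$$
- For $j\ge2$, the $b^j$ terms sum to at most
$$3\varepsilon_{j-1}\sqrt{\iota\mu R^jT}\le3\cdot2^{1-j}H\sqrt{\iota\mu RK}.$$
- For $j\ge1$, the charged $\beta^j$ terms sum to at most
$$3\varepsilon_j\sqrt{\mu\iota}\sqrt{\mu R^jT}\le3\cdot2^{-j}H\mu\sqrt{\iota K}.$$
- Tier 0 is never cleared, so $\beta^0$ is charged only on the first $B$ plays of each class. Since $B=\tilde O(H^3\mu^2)$, these terms sum to at most $3H\mu\sqrt{\mu\iota B}=\tilde O((H\mu)^{5/2})$.

Substituting $\mu=MH$ gives the regret bound.

The algorithm stores $O(JB\cdot SAH)$ numbers. Every table entry is a multiple of $\rho^J$, so the tables, sums and sums of squares can be stored exactly with $\tilde O(1)$ bits each. This gives the memory bound. ∎

### 5.1 Proofs for the Lower Bounds

Both hard instances hide many independent signs in each transition law, as coefficients in an orthogonal basis. Play is divided into phases. In each phase, a previously unobservable part of the MDP determines the continuation value, and this selects the coefficient that decides the best action.

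The learner cannot know in advance which coefficient will be selected. A small memory holds little information about a typical one, so the learner must estimate it again. With $G$ phases, the regret grows by the factor $\sqrt G$.

Theorem 1 needs one more idea, because fresh states for every phase would leave only $S/H$ successors per phase. We instead use $\Theta(S)$ fixed successors, each of which takes the maximum of two among $\Theta(\sqrt S)$ hidden bits. The quadratic part of these maxima can select any of $\Theta(S)$ orthogonal directions. The full proofs are in Appendix A.

## 6 Example Applications: Inventory Control and More

**Lost-sales inventory.** Let the level be the stock available when demand arrives, with $M$ possible values. Sales at stock $y$ determine sales at every $y'\le y$, whatever the order pipeline or the ages of the stock. Theorem 3 therefore applies to profit maximization with lead times, perishability, capacities and fixed ordering costs, and its regret depends only logarithmically on the number of states. Our lower bounds use high-dimensional randomness and do not apply to this scalar-demand subclass.

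**Control with deadlines.** Suppose a fixed system is scored by its state at a deadline, and the time available varies between runs. This is the setting of Theorem 1. A model transfers experience across deadlines. In the worst case, a learner with less memory pays separately for each deadline.

## 7 Conclusion

When observations are shared among Q-values, whether through side observations or through stationarity, storing a model has a statistical value that additional computation cannot replace. We determined this value up to logarithms in two settings.

The results have three limits.

- The lower bounds use initial states that change over time, as the protocol of [1, 2] allows. We prove no separation for i.i.d. initial states.
- Theorem 1 concerns terminal rewards. It does not address the larger minimax rate for arbitrary per-step rewards.
- Under one-sided feedback, we have no matching upper bound for memory between $SAH$ and $M^2H^6SA$.

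# Appendices

## A Proofs for Lower Bounds (Theorems 1 and 2)

Information is measured in nats. In each proof we bound the regret averaged over a random MDP, which gives the same bound for some fixed MDP.

**Lemma 9.** Let $\theta$ be uniform on $\{\pm1\}^D$ and independent of $Z$. Suppose $I(\theta;O\mid Z)\le\alpha D$. Let $i$ be a uniform index independent of $(\theta,O,Z)$. Then any guess of $\theta_i$ from $(i,O,Z)$ is wrong with probability at least $\frac12-\sqrt{\alpha/2}$.

*Proof.* The coordinates are independent given $Z$, so $\sum_iI(\theta_i;O\mid Z)\le\alpha D$. For fixed $i$, the best guess beats $1/2$ by the expected total variation distance between the posterior of $\theta_i$ and the uniform law. By the Pinsker and Jensen inequalities, this is at most $\sqrt{I(\theta_i;O\mid Z)/2}$. Average over $i$ and apply Jensen's inequality again. ∎

Both constructions use the following laws. Let $\psi_1,\dots,\psi_F:\mathcal U\to\{\pm1\}$ be orthonormal with mean zero under the uniform law on a finite set $\mathcal U$. For $\vartheta\in\{\pm1\}^F$ and $0<\delta\le1/F$, define
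$$p_\vartheta(u)=\frac1{|\mathcal U|}\Big(1+\delta\sum_q\vartheta_q\psi_q(u)\Big).$$
This is a probability distribution. Orthonormality gives
$$\mathbb E_{p_\vartheta}\psi_q=\delta\vartheta_q,\qquad \mathrm{KL}(p_\vartheta\|\mathrm{unif})\le\chi^2(p_\vartheta\|\mathrm{unif})=\delta^2F.\tag{5}$$
Mutual information is at most the mean divergence from any fixed reference law. Hence $t$ conditionally independent draws from such laws carry at most $t\delta^2F$ nats about their signs.

For $N$ a power of two, let $\chi_1,\dots,\chi_{N-1}$ be the nonconstant rows of the Sylvester–Hadamard matrix of order $N$. The two actions are written $\pm1$.

### A.1 Proof of Theorem 1

Let $N$ be the largest power of two that is at most $\sqrt S/2$. Set
$$G=H-2,\quad n=\lfloor S/4\rfloor,\quad F=(N-1)^2,\quad K'=\lfloor K/G\rfloor,\quad\delta^2=\frac n{32K'}.$$
Then $N\ge8$ and $nF\ge S^2/105$, so $m\le nF/16$. Also $K'\ge S^3$, so $\delta F\le1$.

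On $\mathcal U=[N]^2$, define $\psi_q(i,j)=-\chi_{q'}(i)\chi_{q''}(j)$ for $q=(q',q'')\in[N-1]^2$. Draw independent uniform sign vectors $\theta_d\in\{\pm1\}^F$ for $d\in[n]$. Draw independent uniform *queries* $q_1,\dots,q_G\in[N-1]^2$.

**The MDP.** There are four kinds of states.

- *Waiting states* form a path $e_1\to\dots\to e_G$. From $e_G$, the next state is a uniformly random decision state.
- At *decision state* $d\in[n]$, action $a$ leads to a gate drawn from $p_{a\theta_d}$.
- At *gate* $(i,j)\in\mathcal U$, one action leads to position 1 of left chain $i$. The other leads to position 1 of right chain $j$.
- Each of the $2N$ *chains* has $G$ positions and advances one position per step. Each position has two states, labeled 0 and 1. Position $g$ is entered with label $(1+\chi_{q_g'}(i))/2$ on left chain $i$, and with label $(1+\chi_{q_g''}(j))/2$ on right chain $j$. Position $G$ is absorbing.

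The terminal reward $\phi$ is the label on chain states and zero elsewhere. It does not depend on the hidden parameters, and the transitions are stationary. The construction uses $G+n+N^2+4NG$ states. Each of these four terms is at most $S/4$. Any unused states are absorbing.

**The schedule.** Phase $g=1,\dots,G$ consists of $K'$ episodes that start at $e_g$. Leftover episodes have nonnegative expected regret and are ignored.

An episode in phase $g$ reaches chain position 1 after $G-g+3$ transitions. It therefore ends at position $g$. In particular, nothing observed before phase $g$ depends on $q_g$.

In phase $g$, write $q=q_g$. The optimal value of gate $(i,j)$ is the larger of its two labels, which equals
$$\tfrac34+\tfrac14\big(\chi_{q'}(i)+\chi_{q''}(j)+\psi_q(i,j)\big).$$
The functions $\chi_{q'}(i)$ and $\chi_{q''}(j)$ have mean zero and are orthogonal to every $\psi$. By (5), action $a$ at decision state $d$ has optimal Q-value
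$$\tfrac34+\tfrac14a\delta\theta_{d,q}.$$
By Lemma 5, choosing $a\ne\theta_{d,q}$ costs $\delta/2$.

**The information bound.** Fix an episode $k$ of phase $g$, with decision state $d_k$. Define three random variables.

- $W$ is the memory at the start of the phase.
- $Z$ consists of the seed and $q_1,\dots,q_{g-1}$.
- $Y$ lists, for each earlier episode of the phase, its decision state and an independent gate draw for each of the two actions. The trajectory uses the draw for the chosen action.

The learner's action at $d_k$ is a function of $(d_k,q_g,W,Y,Z)$. The index $(d_k,q_g)$ is uniform and independent of $(\theta,W,Y,Z)$. Given $(\theta,Z)$, the variables $W$ and $Y$ are independent. Thus
$$I(\theta;W,Y\mid Z)\le I(\theta;W\mid Z)+I(\theta;Y\mid Z)\le m+2K'\delta^2F\le nF/8.$$
By Lemma 9, the action is wrong with probability at least $1/4$. Therefore
$$\mathrm{Regret}(K)\ge\frac{GK'\delta}8=\frac G8\sqrt{\frac{nK'}{32}}\ge c\sqrt{SHK}.$$

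For unlimited memory, use only phase 1 and take $K'=K$. Then $W$ carries no information, and the same argument gives $c\sqrt{SK}$. ∎

### A.2 Proof of Theorem 2

Put $L=\lfloor H/4\rfloor$ and $\nu=L(M-1)$, so that $MH/14\le\nu\le MH/4$. Let
$$G=\max\Big\{1,\ \min\big\{\nu,\lfloor2^{-7}S\sqrt{H/m}\rfloor\big\}\Big\}.$$
Let $N$ be the largest power of two that is at most $S/(4G)$. Set
$$F=N-1,\quad n=\Big\lfloor\frac S{4GM}\Big\rfloor,\quad K'=\Big\lfloor\frac K{G\nu}\Big\rfloor,\quad\delta^2=\frac1{32K'}.$$
The hypotheses give $N\ge8$, $n\ge S/(8GM)$ and $K'\ge N^2$. Hence $\delta F\le1$ and $\nu nF\ge HS^2/(2^{10}G^2)$. In particular, $m\le\nu nF/16$ whenever $G\ge2$.

Take $\mathcal U=[N]$ and $\psi_q=\chi_q$. Draw independent uniform queries $q_g\in[F]$ and sign vectors $\theta_{g,i,d}\in\{\pm1\}^F$, for $g\in[G]$, $i\in[\nu]$ and $d\in[n]$.

A *slot* is a stage together with a level in $\{2,\dots,M\}$. There are $\nu$ *decision slots* in stages $2,\dots,L+1$. There are $\nu$ *source slots* in stages $L+2,\dots,2L+1$. Number each family in nondecreasing order of level.

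**The MDP.** All table entries are independent. Both actions at a state have the same level, which is 1 unless specified below.

- *Entry state* $(g,i)$ stays in place until the stage before decision slot $i$. It then moves to $(g,i,d)$ with $d$ uniform in $[n]$.
- *Decision state* $(g,i,d)$ has the stage and level of decision slot $i$. Action $a$ leads to exit state $(g,u)$, with $u$ drawn from $p_{a\theta_{g,i,d}}$.
- *Exit state* $(g,u)$ stays in place until the stage of source slot $g$, where it has that slot's level. It then moves to *good* if $\chi_{q_g}(u)=1$, and to *bad* otherwise.
- Good and bad are absorbing. Good pays 1 at each stage from $2L+2$ onward, for a total of $H'=H-2L-1\ge H/4$. All other rewards are zero.

Each stage uses at most $G\nu+G(M-1)n+GN+2\le S$ states, and state names are reused across stages. Unused states have level 1 and lead to bad.

By (5), action $a$ at $(g,i,d)$ has Q-value $H'(1+a\delta\theta_{g,i,d,q_g})/2$. The wrong action therefore costs $H'\delta$.

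**The schedule.** Phase $g$ consists of rounds $i=1,\dots,\nu$. Round $(g,i)$ has $K'$ episodes that start at entry state $(g,i)$.

The levels along each trajectory are fixed by the schedule, so the set of revealed entries is fixed too. The ordering of the slots ensures two facts.

1. No entry that depends on $q_g$ is revealed before phase $g$.
2. Within phase $g$, no entry of a decision state $(g,i,\cdot)$ is revealed before round $i$.

**The information bound.** Fix $g$, and let $W$ be the memory at the start of phase $g$. Let $Z_i$ consist of the seed, the queries $q_1,\dots,q_{g-1}$, all signs of the other phases, and $\theta_{g,1},\dots,\theta_{g,i-1}$. Put $I_i=I(\theta_{g,i};W\mid Z_i)$.

The chain rule gives $\sum_iI_i\le m$. If $G=1$, then every $I_i$ is zero. In either case,
$$\sum_iI_i\le\nu nF/16.$$

Fix an episode $k$ of round $(g,i)$, with decision index $d_k$. Let $Y$ list the draws at entry and decision states that were revealed in this phase before the decision, excluding $d_k$ itself.

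The decision is a function of $(d_k,q_g,W,Y,Z_i)$. By fact 1, the index $(d_k,q_g)$ is uniform and independent of $(\theta_{g,i},W,Y,Z_i)$.

By fact 2, $Y$ contains no draws that depend on $\theta_{g,i'}$ for $i'>i$, and at most $2nK'$ draws that depend on $\theta_{g,i}$. The laws of its other draws are determined by $Z_i$. So $W$ and $Y$ are independent given $(\theta_{g,i},Z_i)$, and
$$I(\theta_{g,i};W,Y\mid Z_i)\le I_i+2nK'\delta^2F=I_i+nF/16.$$

Apply Lemma 9 with $D=nF$, and average over $i$ using Jensen's inequality. The mean probability of a wrong decision is at least $1/4$. Hence
$$\mathrm{Regret}(K)\ge\tfrac14G\nu K'H'\delta\ge cH\sqrt{G\nu K}.$$
The definitions of $G$ and $\nu$ give the stated bound. ∎

## B Missing Proofs for TQL

**Proof of Lemma 5.** Part 1 follows by substituting $Q_h^*=r_h+P_hV_{h+1}^*$ and telescoping.

For part 2, put $X_h=W_h(s_h)$ and $y_h=P_{h,x_h}W_{h+1}\le X_h$. Then $X_h^2-y_h^2\le2C(X_h-y_h)$. The expected sum of variances is therefore
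$$\mathbb E\sum_h(X_{h+1}^2-y_h^2)\le\mathbb E\sum_h\big[X_{h+1}^2-X_h^2+2C(X_h-X_{h+1})\big]=2CX_1-X_1^2\le C^2.\qquad∎$$

**Proof of Lemma 6.** An *epoch* of tier $j$ is a maximal run of episodes between clearings of that tier. Fix $j<J$ and an episode $k_0$. Condition on a history in which an epoch of tier $j$ starts at $k_0$.

During this epoch, the tables $V^0,\dots,V^j$ are constant. So are $\hat Z^i$ and $b^i$ for $i<j$, because a change in any of them clears tier $j$.

Generate the future from independent *tapes*, one for each class. The tape of a class at stage $h$ is an i.i.d. sequence of complete stage-$h$ tables, together with their Bernoulli reward bits. Playing a class consumes the next table on its tape. This produces the correct process, since each action is chosen before its table is drawn. The statistics of tier $j$ for a class are functions of a prefix of that class's own tape.

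*Running means.* Fix $(h,x)$ and a value of $\bar n^j$. The samples $Z^j$ are i.i.d. They lie in $[0,1]$ if $j=0$, and in $[-\varepsilon_{j-1},0]$ otherwise. We claim that, except with probability $5e^{-\iota}$,
$$|\hat Z^j-\mathbb EZ^j|\le b^j,\tag{6}$$
and that (4) also holds when $j=1$.

The claim is immediate for $\bar n^j\le1$. For $j\ne1$ it follows from Hoeffding's inequality.

For $j=1$ we use [21, Theorems 4 and 10]. Take $n\ge2$ i.i.d. variables with range of length $H$ and variance $\sigma^2$. Except with probability $5e^{-\iota}$, both
$$|\hat Z-\mathbb EZ|\le\sqrt{\frac{2\hat v\iota}n}+\frac{7H\iota}{3(n-1)}\qquad\text{and}\qquad\sqrt{\hat v}\le\sigma+H\sqrt{\frac{2\iota}{n-1}}$$
hold. These imply (6) and (4). Here $Z^1$ has variance $\sigma_h^2(x)$ because $V^0_{h+1}$ is constant.

*Stored states.* A *profile* assigns a value of $\bar n^j$ to every class. There are at most $(J+1)^\mu$ profiles. For a fixed profile, run $\mathrm{Plan}(j+1)$ on the corresponding tape prefixes.

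The resulting function $\Delta^{j+1}_{h+1}$ takes values in $[-\varepsilon_j,0]$. It depends only on the tapes of stages after $h$, so it is independent of the states stored for $(h,x)$. By Hoeffding's inequality, except with probability $2e^{-2\mu\iota}$,
$$\big|(\tilde P^j-P_{h,x})\Delta_{h+1}^{j+1}\big|\le\beta^j.\tag{7}$$
For an empty buffer, (7) holds trivially. Every version of $V^{j+1}$ in this epoch arises from some profile.

Take a union bound over $j$, $k_0$, $(h,x)$, sample sizes and profiles. The total failure probability is at most
$$JK\cdot SAH\,\big(5Je^{-\iota}+2(J+1)^\mu e^{-2\mu\iota}\big)\le1/K.$$

Finally, for $1\le j\le J$,
$$r_h(x)+P_{h,x}V^j_{h+1}=H-h+\sum_{i<j}\mathbb EZ^i+P_{h,x}\Delta_{h+1}^j.$$
Subtract this identity from (1). Then (6), (7) and the rounding error give (3). ∎

**Proof of Lemma 7.** First, $V^j\ge V^*$ for every $j$. This is clear for $j=0$. For $j\ge1$, use induction on $j$ and backward induction on $h$. By (3) we have $Q_h^j\ge Q_h^*$, and by (2) we have $V_h^j\ge\min\{V_h^{j-1},\max_aQ_h^j\}\ge V_h^*$.

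Next, $Q_h^1\ge0\ge V_h^0-\varepsilon_0$, so $V_h^1=\min\{V_h^0,\max_aQ_h^1\}$. Both terms of this minimum are at least $P_{h,(s,a)}V_{h+1}^1$ for every $a$. Lemma 5 now gives the variance bound.

For the regret bound, define
$$\Phi_h(j,s)=V_h^j(s)-\frac{H-h+1}H\,\varepsilon_j.$$
When the algorithm decreases $j$, equation (2) gives $V_h^j(s)=V_h^{j-1}(s)-\varepsilon_{j-1}$. Hence $\Phi_h(j,s)\le\Phi_h(j-1,s)$.

Once the while loop stops, the played pair $x$ satisfies $V_h^j(s)\le Q_h^j(x)$. The choice of $B$ ensures
$$2\beta^{j-1}\le\varepsilon_j/H+2\beta^{j-1}\mathbf 1\{n^{j-1}<B\}.$$
Combining these two facts with (3) gives
$$\Phi_h(j,s)\le r_h(x)+P_{h,x}\Phi_{h+1}(j,\cdot)+w_h(x)+\rho^J.$$
Sum this along the episode and take expectations. The claim follows from $\Phi_{H+1}=0$, $H\rho^J=\varepsilon_J$ and $\Phi_1(J,s_1)\ge V_1^*(s_1)-\varepsilon_J$. ∎

**Proof of Lemma 8.** Tier 0 has one epoch. Within an epoch of tier $j$, each of the $\mu$ class counts reaches a power of two at most $J$ times. Tier $j+1$ restarts only at these times, or when tier $j$ restarts. By induction, tier $j$ has at most $R^j$ epochs.

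A class is played at most once per episode. At its $i$th play within an epoch, $n^j\ge i/2$. If it is played $t$ times in that epoch, it contributes at most $3\sqrt t$ to the first sum and at most $2(1+\log K)$ to the second.

There are at most $\mu R^j$ combinations of class and epoch, and their values of $t$ sum to $T$. The second bound follows directly, and the first follows by Cauchy–Schwarz. ∎

## C Proof for the Model-Based Baseline (Proposition 4)

Suppose the total reward is at most 1. We show that Algorithm 2 has regret $\tilde O(\sqrt{\mu K}+\mu SH)$. Both regret claims follow, after multiplying by $H$ in the one-sided case. In the stationary case all estimates are functions of the transition counts, which gives the memory claim.

Let $f(v)=(1-3\lambda)v+\lambda v^2$ and $U_h=f(V_h^*)$. On $[0,1]$, the slope of $f$ lies in $[1-3\lambda,1-\lambda]$.

Fix $(h,x)$ and write $r=r_h(x)$, $P=P_{h,x}$ and $\sigma^2=\mathrm{Var}_P(V_{h+1}^*)$. Then
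$$PU_{h+1}=f(PV_{h+1}^*)+\lambda\sigma^2,\qquad\mathrm{Var}_P(U_{h+1})\le\sigma^2.$$
The successive samples for $(h,x)$ are i.i.d. By Bernstein's inequality and a union bound, with probability at least $1-1/K$ the following hold for all $h,x,s'$ and $1\le n\le T$:
$$|\hat r-r|\le\lambda r+\frac\iota{\lambda n},\qquad|(\hat P-P)U_{h+1}|\le\lambda\sigma^2+\frac\iota{\lambda n},\qquad\hat P(s')\le\Big(1+\frac1H\Big)P(s')+\frac{2H\iota}n.$$
Consider an episode whose estimates satisfy these inequalities. The other episodes contribute at most 1 to the expected regret.

Backward induction gives $V_h\ge U_h$, since $U_h\le1$ and
$$Q_h(x)\ge(1-\lambda)r+f(PV_{h+1}^*)\ge f(Q_h^*(x)).$$
Thus $E_h=V_h-U_h$ takes values in $[0,1]$.

Put $w=\min\{1,(4\iota/\lambda+2SH\iota)/n\}$, with $w=1$ if $n=0$. At the played pair $x$, the same inequalities give
$$V_h(s)\le f(Q_h^*(x))+4\lambda r+2\lambda\sigma^2+\Big(1+\frac1H\Big)PE_{h+1}+w.$$
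When $w=1$ this holds simply because $V_h\le1$.

Subtract $U_h(s)$ and use $f'\ge1/2$:
$$E_h(s)+\tfrac12\big(V_h^*(s)-Q_h^*(x)\big)\le\Big(1+\frac1H\Big)PE_{h+1}+4\lambda r+2\lambda\sigma^2+w.$$
Unroll this inequality, using $E_1\ge0$, $(1+1/H)^H\le e$ and Lemma 5. The expected regret of the episode is at most $2e\,(6\lambda+\mathbb E\sum_hw)$.

A class is played at most $H$ times per episode, so at most $2H$ of its plays have $n<H$. At any later play, say its $i$th, we have $n\ge i/2$. Over all episodes,
$$\sum w\le2\mu H+2\mu\Big(\frac{4\iota}\lambda+2SH\iota\Big)(1+\log T).$$
The regret is therefore $\tilde O(\lambda K+\mu/\lambda+\mu SH)$, and the choice of $\lambda$ completes the proof. ∎
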